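# Overfitting and non-parametric regression: A lower bound for every kernel and design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping rests on the premise that gradient descent, when run for too long, predicts badly at new points. We prove a lower bound on the out-of-sample variance of kernel gradient descent that holds for every kernel, covariate distribution, sample size and iteration, including the interpolating limit. The bound is a universal multiple of a population quantity defined by a fixed-point equation. It requires no independence, concentration or smoothness of the features, and it is matched by an upper bound on the truncated variance away from interpolation. For kernels with bounded eigenfunctions, and for invariant kernels on spheres and tori of any dimension, we deduce a necessary and sufficient condition for gradient descent to fit noise at a vanishing cost in variance. It is the effective rank condition known from linear regression with independent features. For polynomial eigendecay, we settle a lower bound asserted by Raskutti, Wainwright and Yu. It holds up to a constant when the eigenfunctions are bounded, and it can fail when they grow arbitrarily slowly.

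## 1 Introduction

A theory of regularization has to show both that a well-tuned estimator succeeds and that an insufficiently regularized one fails. For early stopping of gradient descent in a reproducing kernel Hilbert space (RKHS), the first task is well understood [5, 8, 10, 25]. In particular, Raskutti, Wainwright and Yu [22] gave a stopping rule, computed from the eigenvalues of the kernel matrix, that attains minimax rates. They also addressed the second task. Their Corollary 1 asserts that if the kernel eigenvalues are of order $k^{-2\nu}$, then

$$
\mathbb E\|f_t-f^*\|_{L^2(\mathbb P)}^2\ \ge\ \frac14\min\Big\{1,\ \sigma^2\frac{\eta_t^{1/(2\nu)}}{n}\Big\}\qquad\text{for all }t, \tag{1}
$$

where $\eta_t$ is the sum of the first $t$ step sizes. However, their lower bound argument concerns only the error at the design points.

Later work showed how much separates the two errors. Bartlett, Long, Lugosi and Tsigler [1] proved that an interpolant can predict well, and characterized this *benign overfitting* through effective ranks of the covariance. Their lower bound, like its extension in [24], assumes independent feature coordinates. Kernel eigenfunctions are typically far from independent, and the extension to kernels was raised as a problem in [1].

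Inconsistency of interpolation has since been proved for kernels of Sobolev type [7, 13, 21] and for certain periodic kernels on grids [4]. Under polynomial eigendecay and an embedding condition, Li, Zhang and Lin [15] obtained the lower bound $n^{-\epsilon}$ for every $\epsilon>0$, which leaves consistency undecided. General upper bounds appear in [3], and particular high-dimensional models are analyzed in [6, 16]. The distribution-free lower bounds of [12, 14] have order $n/p$ for $p\gg n$ features, and are vacuous in infinite dimension. The broadest picture [18, 26] relies on formulas from statistical physics [9, 19, 23], whose proofs require concentration of the features [11, 20]. This leaves a basic question: what does overtraining cost for an arbitrary kernel and design?

Our main result (Theorem 1) gives a lower bound at this level of generality. We associate with each $\eta_t$ an *effective time* $\tau(x)\le\eta_t$, which accounts for the regularization supplied by the finiteness of the sample. The variance is always at least $1/16$ of the value predicted by the population spectrum at this effective time.

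Theorem 2 uses this bound to show that, for kernels of bounded leverage, the condition of [1] is necessary and sufficient for gradient descent to overfit with vanishing variance. Corollary 1 proves (1), up to a constant, for bounded eigenfunctions, and gives its sharp replacement for general bounded kernels. Theorem 3 shows that a condition on the eigenfunctions is needed: a fixed continuous kernel with eigenvalues of order $k^{-2\nu}$ can have a consistent interpolant. Section 3.4 compares our bound with the physics prediction for ridge regression.

## 2 Background and problem formulation

### 2.1 Non-parametric regression and kernel classes

We observe $n$ i.i.d. pairs with $x_i\sim\mathbb P$ and $y_i=f^*(x_i)+w_i$. The function $f^*\in L^2(\mathbb P)$ is arbitrary, and the noise satisfies $\mathbb E[w_i\mid x_i]=0$ and $\operatorname{Var}(w_i\mid x_i)\ge\sigma^2$. We write $X\sim\mathbb P$ for an independent test point.

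Let $\mathbb K$ be a measurable positive semidefinite kernel with separable RKHS $\mathcal H$, and put $\mathbb K_x=\mathbb K(\cdot,x)$. Our only standing assumption on it is $0<\mathbb E\,\mathbb K(X,X)<\infty$. The operator $\Sigma=\mathbb E[\mathbb K_X\otimes\mathbb K_X]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with eigenfunctions $\phi_k$ orthonormal in $L^2(\mathbb P)$. For $\tau>0$, set $a_k=\tau\lambda_k/(1+\tau\lambda_k)$ and

$$
N_1(\tau)=\sum_k a_k,\qquad N_2(\tau)=\sum_k a_k^2,\qquad
N(\tau;x)=\tau\langle \mathbb K_x,(I+\tau\Sigma)^{-1}\mathbb K_x\rangle .
$$

Almost everywhere we have $N(\tau;x)=\sum_k a_k\phi_k(x)^2$, so this function has mean $N_1(\tau)$.

The kernel has *leverage bounded by $B$* if $N(\tau;x)\le BN_1(\tau)$ almost everywhere, for all $\tau$. This holds whenever $\sup_k\|\phi_k\|_\infty^2\le B$. The kernel is *homogeneous* if the sum of $\phi_k^2$ over each eigenspace is constant, in which case $B=1$. Under the uniform distribution, all dot-product kernels on spheres and all translation-invariant kernels on tori and hypercubes are homogeneous.

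### 2.2 Gradient update equation

Let $K=[\mathbb K(x_i,x_j)/n]$ be the empirical kernel matrix. Starting from $f_0=0$, gradient descent sets

$$
f_{t+1}=f_t+\frac{\alpha_t}{n}\sum_{i=1}^n\big(y_i-f_t(x_i)\big)\mathbb K_{x_i}.
$$

The step sizes are positive and deterministic, satisfy $\alpha_t\|K\|_{\rm op}\le1$ almost surely, and have divergent running sum $\eta_t=\sum_{s<t}\alpha_s$. The limit $f_\infty$ is the least-squares solution of minimum norm, and it interpolates the data when $K$ is invertible.

Each iterate is linear in the responses. With $k(x)=(\mathbb K(x,x_i)/n)_{i\le n}$, we have

$$
f_t(x)=\langle\omega^t(x),y\rangle,\qquad \omega^t(x)=g_t(K)k(x),\qquad
g_t(\lambda)=\frac{1-\prod_{s<t}(1-\alpha_s\lambda)}{\lambda}.
$$

Define the *variance factor* $V_t(x)=\|\omega^t(x)\|_2^2$. Conditioning on the design gives

$$
\mathbb E\big[\|f_t-f^*\|_{L^2(\mathbb P)}^2\ \big|\ x_1,\dots,x_n\big]\ \ge\ \sigma^2\int V_t\,d\mathbb P. \tag{2}
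$$

The corresponding quantity for ridge regression is $W_\eta(x)=\|(K+I/\eta)^{-1}k(x)\|_2^2$. As in [22], the inequalities $(1-\eta_t\lambda)_+\le\prod_{s<t}(1-\alpha_s\lambda)\le(1+\eta_t\lambda)^{-1}$ place $g_t(\lambda)$ between $(\lambda+1/\eta_t)^{-1}$ and twice that value. Since $k(x)$ lies in the range of $K$, it follows that

$$
W_{\eta_t}\le V_t\le4W_{\eta_t},\qquad V_t\le V_\infty,\qquad W_\eta\uparrow V_\infty\ \text{ as }\eta\to\infty. \tag{3}
$$

Theorem 1 uses only (3). It therefore applies equally to gradient flow and to ridge regression, for which no step size condition is needed.

### 2.3 Overfitting and its cost

Let $S^t=\prod_{s<t}(I-\alpha_sK)$, and define the *fitted fraction of the noise* by

$$
F_t=1-\tfrac1n\,\mathbb E\operatorname{tr}\big((S^t)^2\big).
$$

If the responses are pure noise of variance $\sigma^2$, the expected training error is $\sigma^2(1-F_t)$.

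Consider a sequence of problems indexed by $n$, in which the kernel and $\mathbb P$ may vary. We say that the iterates $f_{t_n}$ *overfit benignly* if $\liminf F_{t_n}>0$ and $V_{t_n}(X)\to0$ in probability. This notion isolates the effect of the noise and does not involve $f^*$.

## 3 Main results and their consequences

### 3.1 Effective time and general variance bounds

Fix $\eta\in(0,\infty)$. For a measurable function $\tau$ with values in $[0,\eta]$, define

$$
\Sigma_\tau=\mathbb E[\tau(X)\,\mathbb K_X\otimes\mathbb K_X],\qquad R_\tau=(I+\Sigma_\tau)^{-1},\qquad A_\tau=I-R_\tau .
$$

Call $\tau$ *admissible* if

$$
\tau(x)\Big(\frac1\eta+\frac1n\langle\mathbb K_x,R_\tau\mathbb K_x\rangle\Big)\le1\qquad\text{for $\mathbb P$-almost every }x. \tag{4}
$$

**Lemma 1.** *There is a largest admissible function $\tau_\eta$, and it satisfies (4) with equality. The quantity*

$$
\Omega_n(\eta)=\tfrac1n\operatorname{tr}\big(A_{\tau_\eta}^2\big)
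$$

*lies in $(0,1]$ and is non-decreasing in $\eta$. Every admissible $\tau$ satisfies $A_\tau\preceq A_{\tau_\eta}$, and hence $\operatorname{tr}(A_\tau^2)\le n\Omega_n(\eta)$.*

The proof is in Appendix A. We call $\tau_\eta$ the *effective time*, and set $\Omega_n(\infty)=\lim_{\eta\to\infty}\Omega_n(\eta)$. An equation of this form arises in the replica calculations of Malzahn and Opper [19]. Two further numbers in $[0,1]$ enter the statement:

$$
m_\eta=\operatorname*{ess\,sup}_x\frac{\tau_\eta(x)}{n}\langle\mathbb K_x,R_{\tau_\eta}A_{\tau_\eta}\mathbb K_x\rangle,\qquad
\delta_\eta=\operatorname*{ess\,inf}_x\frac{\tau_\eta(x)}{\eta}.
$$

**Theorem 1.** *Consider any kernel, distribution $\mathbb P$, sample size $n$ and iteration $t\ge1$. Let $\Omega,m,\delta$ be the above quantities at $\eta=\eta_t$.*

*(a) The mean variance satisfies*

$$
\mathbb E\,V_t(X)\ \ge\ \frac{\Omega}{(1+\sqrt m)^4}\ \ge\ \frac{\Omega}{16}.
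$$

*In particular, $\mathbb E\|f_t-f^*\|_{L^2(\mathbb P)}^2\ge\sigma^2\Omega/16$ for every $f^*$.*

*(b) For every $\epsilon>0$,*

$$
\mathbb E\min\{1,V_t(X)\}\ge\frac{\Omega}{320},\qquad
\Pr\Big[\int V_t\,d\mathbb P\le\epsilon\Omega\Big]\le7\epsilon^{1/3}+e^{-n\Omega/8}.
$$

*(c) Conversely, $\mathbb E\min\{1,V_t(X)\}\le80\,\Omega/\delta^3$.*

*The bound $\Omega/16$ and part (b) also hold for $t=\infty$.*

**Remarks.** Part (b) shows that the lower bound is not produced by rare designs or by very large variance at a few test points. Together with part (c), it determines the truncated variance up to constants as long as $\delta$ is bounded below. For example, if $N(\eta;x)\le n/2$ almost everywhere, then the constant $\eta/2$ is admissible, so that $\delta\ge1/2$. No logarithmic factor is lost in this range.

To apply the lower bounds, it is enough to exhibit one admissible function. Suppose that $\mathbb P\ge p\,\mathbb P_0$ for a probability measure $\mathbb P_0$ and some $p>0$, and mark quantities computed under $\mathbb P_0$ by a superscript $0$. For a constant $\tau$, the function $\tau\,d\mathbb P_0/d\mathbb P$ is at most $\tau/p$. Substituting it in (4) gives

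$$
\frac\tau\eta+\frac{N^0(\tau;x)}{n}\le p\quad\mathbb P_0\text{-a.e.}\qquad\Longrightarrow\qquad\Omega_n(\eta)\ge\frac{N_2^0(\tau)}{n}. \tag{5}
$$

Thus one well-behaved component of the design forces a lower bound, whatever the rest of the design may be.

Under bounded leverage, the eigenvalues alone decide whether overfitting can be benign. Put $T_k=\sum_{j>k}\lambda_j$ and $Q_k=\sum_{j>k}\lambda_j^2$, and define

$$
\Lambda_n=\min\Big\{1,\ \inf_{k\ge0:\ T_k>0}\Big(\frac kn+\frac{nQ_k}{T_k^2}\Big)\Big\}.
$$

The ratio $T_k^2/Q_k$ is the effective rank of [1], and $\Lambda_n\to0$ is their condition for vanishing variance with independent features.

**Theorem 2 (Bounded leverage).** *Suppose that the leverage is bounded by $B$.*

*(a) For all $1\le t\le\infty$,*

$$
\Omega_n(\eta_t)\ \ge\ \frac{\Lambda_nF_t^2}{1024\,B^2}.
$$

*The same bound holds with $B=2L$ if the leverage assumption is replaced by $\mathbb Ef(X)^4\le L(\mathbb Ef(X)^2)^2$ for all $f\in\mathcal H$.*

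*(b) For a sequence of problems with a common $B$ and $\Lambda_n\to0$, there are step sizes and iterations $t_n$ such that $V_{t_n}(X)\to0$ in probability and $\liminf F_{t_n}\ge1/B$.*

*Consequently, gradient descent can overfit benignly if and only if $\Lambda_n\to0$.*

For homogeneous kernels, part (b) gives $F_{t_n}\to1$, so that almost all of the noise is fitted. The criterion then applies with no restriction on how the dimension or the kernel depends on $n$.

One cannot take $t_n=\infty$ in part (b). To see this, give $\{1,\dots,n^2\}\times\{\pm1\}$ the uniform measure, and take the kernel $\mathbb K((j,\xi),(j',\xi'))=\mathbf 1\{j=j'\}+\xi\xi'$. It is homogeneous, with $\Lambda_n\le2/n$. With probability bounded away from zero, exactly one pair of design points shares its first coordinate, and that pair has opposite signs. Interpolation then makes the coefficient of $\xi$ half the difference of two responses. Hence $V_\infty=1/2$ at every point whose first coordinate has not been observed.

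### 3.2 Some consequences for specific kernel classes

**Kernels with polynomial eigendecay.** We first give the corrected form of assertion (1).

**Corollary 1.** *Let $\nu>1/2$ and $1/(2\nu)\le\beta\le1$. Suppose that $\mathbb P\ge p\,\mathbb P_0$, that $\lambda_k^0\ge c_0k^{-2\nu}$ for all $k$, and that $N^0(\tau;x)\le C_0\tau^\beta$ for all $\tau>0$ and $\mathbb P_0$-almost every $x$. Then for all $t\le\infty$ with $\eta_t\ge1$,*

$$
\mathbb E\|f_t-f^*\|_{L^2(\mathbb P)}^2\ \ge\ c\,\frac{\sigma^2}{n}\min\{\eta_t,\ n^{1/\beta}\}^{1/(2\nu)},
$$

*where $c>0$ depends only on $(p,c_0,C_0,\nu,\beta)$. For each $\beta>1/(2\nu)$, there is a bounded kernel satisfying these assumptions whose variance has this order at all such $t$.*

If $\lambda_k\asymp k^{-2\nu}$ and the eigenfunctions are bounded, we may take $\beta=1/(2\nu)$. The bound becomes $c\,\sigma^2\min\{1,\eta_t^{1/(2\nu)}/n\}$, which for fixed $\sigma$ is (1) up to a constant. In particular, the interpolant is inconsistent.

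The same exponent applies to Sobolev and Matérn kernels of order $s>d/2$ on $\mathbb R^d$, for any design whose density is bounded below on some ball. Take $\mathbb P_0$ uniform on that ball, so that $\nu=s/d$. The condition on $N^0$ follows from the identity

$$
N^0(\tau;x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_{L^2(\mathbb P_0)}^2+\|f\|_{\mathcal H}^2/\tau}
$$

and the Gagliardo–Nirenberg inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-\beta}\|f\|_{H^s}^{\beta}$ on the ball, with $\beta=d/(2s)$.

Every bounded kernel allows $\beta=1$. Running to convergence therefore costs at least a multiple of $n^{-1+1/(2\nu)}$, which is of larger order than the rate $n^{-1+1/(2\nu+1)}$ attained in [22]. So for every bounded kernel with $\lambda_k\asymp k^{-2\nu}$, early stopping improves the rate by a power of $n$.

**Fixed kernels.** When the kernel and design do not change with $n$, the criterion takes a simpler form. No regularity of the eigenvalue sequence is assumed.

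**Corollary 2.** *(a) For a fixed kernel of infinite rank and bounded leverage, gradient descent can overfit benignly if and only if $T_{2k}/T_k\to1$.*

*(b) Let $\mathbb K$ be a Hölder continuous kernel of infinite rank, either of dot-product form on a sphere or translation-invariant on a torus. If $\mathbb P$ has a density bounded below, then $V_\infty(X)$ does not tend to zero in probability, and $\limsup_n\mathbb E\|f_\infty-f^*\|_{L^2(\mathbb P)}^2>0$ for every $f^*$.*

For the minimum-norm interpolant, part (b) removes the requirement in [7, 13, 21] that $\mathcal H$ be a Sobolev space. Those papers also treat bandwidth choices and other estimators, which we do not consider.

### 3.3 The role of the eigenfunctions

Boundedness of the eigenfunctions cannot be replaced by any rate of growth.

**Theorem 3.** *Let $\nu>1/2$, and let $1\le b_1\le b_2\le\cdots$ tend to infinity. On $\{0,1\}^{\mathbb N}$ with the uniform measure, there is a continuous, strictly positive definite kernel such that*

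$$
\lambda_k\asymp k^{-2\nu},\qquad\|\phi_k\|_\infty\le b_k,\qquad\mathbb E\,V_\infty(X)\to0 .
$$

*If the noise variance is bounded, then $\mathbb E\|f_\infty-f^*\|_{L^2(\mathbb P)}^2\to0$ for every continuous $f^*$.*

The design has no atoms, so $f_\infty$ interpolates exactly. Taking $f^*=0$ and using $V_t\le V_\infty$ shows that (1) is false as stated, with any positive constant. Taking $b_k$ logarithmic shows that the embedding condition of [15] does not imply inconsistency.

### 3.4 Connections to kernel ridge regression

For Gaussian features, the variance factor of ridge regression is predicted to be $\Omega/(1-\Omega)$ [9, 23], where

$$
\Omega=\frac{N_2(\tau)}{n}\qquad\text{and $\tau$ solves}\qquad\frac\tau\eta+\frac{N_1(\tau)}{n}=1. \tag{6}
$$

The analyses in [18, 26] assume that this prediction extends to kernels. For homogeneous kernels, it is a valid lower bound to first order.

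**Proposition 1.** *For a homogeneous kernel, the effective time is the constant $\tau$ in (6), and*

$$
\mathbb E\,W_\eta(X)\ \ge\ \frac{\Omega}{(1+\sqrt\Omega)^4}.
$$

*If the rank exceeds $n$, the same bound holds for $V_\infty$, with $\eta=\infty$ in (6).*

The ratio of this bound to the prediction tends to one as $\Omega\to0$. The factor $1/(1-\Omega)$ cannot be recovered in general. For the kernel $\mathbf 1\{x=x'\}$ on $n$ equally likely points, we have $W_\eta\le1$, whereas $\Omega\to1$ as $\eta\to\infty$.

## 4 Proofs

### 4.1 Proof of Theorem 1

By (3), it suffices to treat $W=W_\eta$ for finite $\eta$, with constant $20$ in part (c). The claims for $t=\infty$ then follow by letting $\eta\to\infty$. Write $\tau=\tau_\eta$, $R=R_\tau$, $A=A_\tau$ and $D=\operatorname{tr}A^2=n\Omega$.

We use samples of several sizes, always with the normalization belonging to $n$. Given i.i.d. points $x_1,\dots,x_k$, define $\Phi:\mathcal H\to\mathbb R^k$ by $(\Phi f)_i=f(x_i)/\sqrt n$, and set

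$$
M=\Phi\Phi^*+I/\eta,\qquad H=\Phi^*M^{-1}\Phi=I-(I+\eta\Phi^*\Phi)^{-1},\qquad\bar H_k=\mathbb EH .
$$

The second expression for $H$ shows that $0\preceq\bar H_k\preceq\bar H_{k+1}$. The operator $\bar H_n$ is the mean smoother, which underlies the notion of learnability in [23]. We will bound the variance from below by $\operatorname{tr}(\bar H_n^2)/n$, and then show that $\bar H_n$ is correlated with $A$.

The effective time puts $M$ in a convenient form. Let $u(x)=\sqrt{\tau(x)/n}\,R^{1/2}\mathbb K_x$. Equality in (4), together with the definitions, gives

$$
\|u(x)\|^2=1-\frac{\tau(x)}\eta,\qquad\mathbb E[u(X)\otimes u(X)]=\frac An,\qquad\langle u(x),Au(x)\rangle\le m\le1 \tag{7}
$$

almost everywhere. Write $u_i=u(x_i)$, $(Uf)_i=\langle u_i,f\rangle$ and $\Delta=\operatorname{diag}(\tau(x_i)/\eta)$. Then $U=(\eta\Delta)^{1/2}\Phi R^{1/2}$. Since $R^{-1}=I+AR^{-1}$,

$$
G:=\eta\,\Delta^{1/2}M\Delta^{1/2}=\Delta+UR^{-1}U^*=I+Z+\Gamma. \tag{8}
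$$

Here $\Gamma=UAR^{-1}U^*\succeq0$, and $Z$ is the off-diagonal part of $UU^*$. Note that $I+Z=\Delta+UU^*\succ0$. Identity (8) is a version of the decomposition into spiky and smooth parts described in [2], valid here for every kernel and design.

**Lemma 2 (Correlation with the mean smoother).** *For $k\le n$ and any event $E$ determined by the sample,*

$$
\Big(\mathbb E\Big[\mathbf 1_E\sum_{i\le k}\langle u_i,Au_i\rangle\Big]\Big)^2\le(1+\sqrt m)^2\,\frac{kD}n\ \mathbb E[\mathbf 1_E\operatorname{tr}(HA)]. \tag{9}
$$

*In particular,*

$$
\operatorname{tr}(\bar H_k^2)\ \ge\ \Big(\frac kn\Big)^2\frac{D}{(1+\sqrt m)^4}. \tag{10}
$$

*Proof.* The relation between $U$ and $\Phi$ gives

$$
\operatorname{tr}(HA)=\operatorname{tr}(G^{-1}\Gamma)=k-\operatorname{tr}\big((I+Z+\Gamma)^{-1}(I+Z)\big).
$$

The last expression is non-decreasing in $\Gamma$ for the semidefinite order. Put $\gamma=\sqrt m>0$ and $J_\pm=A(R+\gamma I)^{\pm1}$. Replace $\Gamma$ by the smaller matrix $UJ_-U^*$, and let $G_-=I+Z+UJ_-U^*$. We obtain

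$$
\operatorname{tr}(HA)\ge\operatorname{tr}(G_-^{-1}UJ_-U^*).
$$

Since $J_-^{1/2}J_+^{1/2}=A$, the Cauchy–Schwarz inequality applied to $G_-^{-1/2}UJ_-^{1/2}$ and $G_-^{1/2}UJ_+^{1/2}$ yields

$$
\Big(\sum_i\langle u_i,Au_i\rangle\Big)^2\le\operatorname{tr}(HA)\ \operatorname{tr}(G_-UJ_+U^*). \tag{11}
$$

The last factor equals

$$
\sum_i\big(1+\langle u_i,J_-u_i\rangle\big)\langle u_i,J_+u_i\rangle+\sum_{i\ne j}\langle u_i,(I+J_-)u_j\rangle\langle u_j,J_+u_i\rangle .
$$

In the first sum, $\langle u_i,J_-u_i\rangle\le m/\gamma=\gamma$. The mean of the second sum is determined by independence of the points and (7). Using $k(k-1)/n^2\le k/n$, we find

$$
\mathbb E\operatorname{tr}(G_-UJ_+U^*)\le\frac kn\Big[(1+\gamma)\operatorname{tr}(AJ_+)+\operatorname{tr}\big(A^2(I+J_-)J_+\big)\Big].
$$

Because $A+R=I$, we have $(I+J_-)J_+=(1+\gamma)A$ and $AJ_++A^3=(1+\gamma)A^2$. The bracket therefore equals $(1+\gamma)^2D$. Taking square roots in (11), multiplying by $\mathbf 1_E$ and applying Cauchy–Schwarz to the expectation proves (9).

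When $E$ is the whole space, the left side of (9) is $(kD/n)^2$. Thus $\operatorname{tr}(\bar H_kA)\ge(k/n)D/(1+\gamma)^2$. Inequality (10) follows from $\operatorname{tr}(\bar H_kA)^2\le D\operatorname{tr}(\bar H_k^2)$. ∎

#### 4.1.1 Bounding the mean variance

Take two independent samples of size $n$, and mark the second by primes. Then

$$
\operatorname{tr}(HH')=\operatorname{tr}\big[(M^{-1}\Phi\Phi'^*)(M'^{-1}\Phi'\Phi^*)\big]. \tag{12}
$$

The $i$th column of $M^{-1}\Phi\Phi'^*$ is the ridge weight vector of the first sample at $x_i'$. The other factor has the same interpretation with the samples exchanged. Therefore

$$
\operatorname{tr}(HH')\le\frac12\sum_iW(x_i')+\frac12\sum_iW'(x_i). \tag{13}
$$

Taking expectations gives $\operatorname{tr}(\bar H_n^2)\le n\,\mathbb EW(X)$. Part (a) now follows from (10).

For the probability bound in part (b), let $E$ be the event on which both

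$$
\int W\,d\mathbb P\le\epsilon\Omega\qquad\text{and}\qquad\sum_i\langle u_i,Au_i\rangle\ge D/2 .
$$

The sum has independent terms in $[0,1]$ and mean $D$. By Chernoff's bound, the second condition fails with probability at most $e^{-D/8}$.

Let $q=\Pr(E)$ and $H_E=\mathbb E[\mathbf 1_EH]$. Multiplying (13) by the indicators of $E$ for both samples and taking expectations gives $\operatorname{tr}(H_E^2)\le\epsilon Dq$. On the other hand, (9) gives $\operatorname{tr}(H_EA)\ge q^2D/16$. By Cauchy–Schwarz, $q^2/16\le\sqrt{\epsilon q}$, so $q\le(256\epsilon)^{1/3}\le7\epsilon^{1/3}$.

#### 4.1.2 Bounding the truncated variance

Now take $n+1$ points. Let $\omega_{ij}$ be the weight of point $j$ in the ridge prediction at $x_i$, computed from the $n$ points other than $x_i$. Block inversion gives the classical leave-one-out formula

$$
\omega_{ij}=-\frac{(M^{-1})_{ij}}{(M^{-1})_{ii}}. \tag{14}
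$$

Each $W_i=\sum_{j\ne i}\omega_{ij}^2$ has the distribution of $W(X)$.

**Lemma 3 (Splitting a sample).** *Split the $n+1$ points into two non-empty groups, with smoothers $H^{(1)}$ and $H^{(2)}$. Then*

$$
\operatorname{tr}\big(H^{(1)}H^{(2)}\big)\le\frac52\sum_{i=1}^{n+1}\min\{1,W_i\}.
$$

This deterministic inequality is proved in Appendix B. Apply it to groups of sizes $k=\lfloor(n+1)/2\rfloor\ge n/2$ and $n+1-k\ge k$. Independence, monotonicity of $\bar H_k$ and (10) give

$$
\frac52(n+1)\,\mathbb E\min\{1,W(X)\}\ge\operatorname{tr}(\bar H_k\bar H_{n+1-k})\ge\operatorname{tr}(\bar H_k^2)\ge\frac D{64}.
$$

Since $n+1\le2n$, part (b) follows.

#### 4.1.3 The upper bound

We may assume $\delta>0$.

**Lemma 4.** *For samples of size $k\in\{n,n+1\}$, we have $\mathbb E\|G^{-1}-I\|_F^2\le5k\,\Omega/\delta^2$.*

*Proof.* By (8), $G\succeq\delta I$ and

$$
G^{-1}-I=-G^{-1}Z(I+\Gamma)^{-1}-\Gamma(I+\Gamma)^{-1}.
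$$

The first term has Frobenius norm at most $\|Z\|_F/\delta$, and $\mathbb E\|Z\|_F^2=k(k-1)D/n^2\le k\Omega$.

The squared norm of the second term is at most $\operatorname{tr}\Gamma(I+\Gamma)^{-1}$. The nonzero eigenvalues of $\Gamma$ are those of $(AR^{-1})^{1/2}U^*U(AR^{-1})^{1/2}$, whose mean is $(k/n)A^2R^{-1}$. Concavity of the trace function and $k\ge n$ give

$$
\mathbb E\operatorname{tr}\Gamma(I+\Gamma)^{-1}\le\frac kn\sum_a\frac{a^2}{1-a+a^2}\le\frac43k\Omega,
$$

where $a$ runs over the eigenvalues of $A$. The claim follows from Minkowski's inequality and $(1+\sqrt{4/3})^2<5$. ∎

By (8) and (14),

$$
\omega_{ij}=-\sqrt{\frac{\tau(x_j)}{\tau(x_i)}}\ \frac{(G^{-1})_{ij}}{(G^{-1})_{ii}} .
$$

If $(G^{-1})_{ii}\ge1/2$, then $W_i\le(4/\delta)\sum_{j\ne i}(G^{-1})_{ij}^2$. Otherwise $1\le4((G^{-1})_{ii}-1)^2$. Summing over $i$ gives

$$
\sum_i\min\{1,W_i\}\le\frac4\delta\,\|G^{-1}-I\|_F^2 .
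$$

Lemma 4 now yields $\mathbb E\min\{1,W(X)\}\le20\Omega/\delta^3$, which proves part (c). ∎

### 4.2 Proof of Theorem 2

We first relate $N_2$ to the effective ranks; similar comparisons appear in [26]. For every $\tau>0$,

$$
\frac{N_2(\tau)}n\ge\frac{\theta^2\Lambda_n}{16},\qquad\text{where }\theta=\min\Big\{1,\frac{N_1(\tau)}n\Big\}. \tag{15}
$$

Indeed, let $k$ be the number of indices with $\tau\lambda_j>1$. Then $N_2\ge(k+\tau^2Q_k)/4$ and $N_1\le k+\tau T_k$. If $k\ge N_1/2$, we get $N_2/n\ge\theta/8$. Otherwise $\tau T_k\ge\theta n/2$, and

$$
\frac{N_2}{n}\ge\frac{k}{4n}+\frac{\theta^2nQ_k}{16T_k^2}.
$$

Both cases imply (15).

*Part (a).* It suffices to consider $\eta=\eta_t<\infty$ and pass to the limit. The bounds on $g_t$ and Jensen's inequality give

$$
nF_t\le2\,\mathbb E\operatorname{tr}(I-S^t)\le4\,\mathbb E\operatorname{tr}\big(\eta K(I+\eta K)^{-1}\big)\le4N_1(\eta).
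$$

Let $\tau$ be the largest number in $(0,\eta/2]$ with $N_1(\tau)\le n/(2B)$. This constant is admissible. Either $N_1(\tau)=n/(2B)$, or $\tau=\eta/2$ and $N_1(\tau)\ge N_1(\eta)/2\ge nF_t/8$. In both cases $\theta\ge F_t/(8B)$, and the claim follows from (15) and Lemma 1.

Under the fourth moment assumption, let $\tau$ instead be the largest number in $(0,\eta/4]$ with $N_1(\tau)\le n/(16L)$. Then $\theta\ge F_t/(16L)$. Put

$$
E=\{x:N(\tau;x)\le4LN_1(\tau)\}.
$$

Markov's inequality gives $\mathbb P(E^c)\le1/(4L)$. By Cauchy–Schwarz, $\mathbb E[f^2\mathbf 1_{E^c}]\le\frac12\mathbb Ef^2$ for all $f\in\mathcal H$. Thus $\Sigma_{2\tau\mathbf 1_E}\succeq\tau\Sigma$. The function $2\tau\mathbf 1_E$ is admissible because $2\tau/\eta+8LN_1(\tau)/n\le1$. Hence $n\Omega\ge N_2(\tau)$, and (15) applies again.

*Part (b).* Put $\epsilon=2\Lambda_n$. For large $n$, choose $k$ with $k/n+nQ_k/T_k^2\le\epsilon$, and let $\tau_0=n/T_k$. The inequalities $z-z^2\le z/(1+z)\le\min\{1,z\}$ show that, for all $c>0$,

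$$
c-c^2\epsilon\le\frac{N_1(c\tau_0)}n\le c+\epsilon,\qquad\frac{N_2(c\tau_0)}n\le\max\{1,c^2\}\,\epsilon .
$$

Set $\ell=\epsilon^{-1/6}$ and $\eta=\ell\tau_0$. Letting $\tau\to0$ in the leverage bound gives $\mathbb K(x,x)\le B\operatorname{tr}\Sigma$ almost everywhere. We can therefore choose small equal steps and an iteration $t$ with $\eta_t=\eta$.

Let $c=1/B-\epsilon-1/\ell$, which exceeds $1/(2B)$ for large $n$. The constant $c\tau_0$ is admissible, since $c/\ell+B(c+\epsilon)\le1$. Thus $c\tau_0\le\tau_\eta\le\eta$, and consequently

$$
\delta\ge\frac1{2B\ell},\qquad\Omega\le\frac{N_2(\eta)}n\le\ell^2\epsilon,\qquad\frac{\operatorname{tr}A}n\ge c-\epsilon .
$$

It follows that $\Omega/\delta^3\le8B^3\epsilon^{1/6}\to0$. By Theorem 1(c), $V_t(X)\to0$ in probability.

Finally, $(S^t)^2\preceq(I+\eta K)^{-1}=\Delta^{1/2}G^{-1}\Delta^{1/2}$. By (7), $\mathbb E\operatorname{tr}\Delta=n-\operatorname{tr}A$. Lemma 4 then gives

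$$
1-F_t\le\frac{\mathbb E\operatorname{tr}\Delta}n+\frac{\mathbb E\|G^{-1}-I\|_F}{\sqrt n}\le1-c+\epsilon+\frac{\sqrt{5\Omega}}\delta\ \longrightarrow\ 1-\frac1B .
$$

This proves part (b). The equivalence follows on combining it with part (a) and Theorem 1(b). ∎

### 4.3 Proof of the corollaries

**Proof of Corollary 1.** Apply (5) with $\tau=c_1\min\{\eta_t,n^{1/\beta}\}$, where $c_1\le p/2$ and $C_0c_1^\beta\le p/2$. Since $\tau\ge c_1$, the eigenvalue assumption gives $N_2^0(\tau)\ge c\,\tau^{1/(2\nu)}$. Theorem 1(a) yields the lower bound.

For sharpness, let $\mathbb P$ put mass $p_k\propto k^{-2\nu\beta}$ on $k\in\mathbb N$, and take $\mathbb K(k,k')=\mathbf 1\{k=k'\}\,k^{-2\nu}/p_k$. This kernel is bounded, has eigenvalues $\lambda_k=k^{-2\nu}$, and satisfies $N(\tau;k)\le(\tau\lambda_k)^\beta/p_k\le C\tau^\beta$.

Let $n_k$ be the number of design points equal to $k$. Then $V_t(k)=0$ if $n_k=0$, and otherwise $V_t(k)\le\min\{1/n_k,\ \eta_t\mathbb K(k,k)/n\}$. Since $\mathbb E[\mathbf 1\{n_k>0\}/n_k]\le\min\{np_k,\,2/(np_k)\}$, we obtain

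$$
\mathbb EV_t(X)\le\frac1n\sum_k\min\{2,\ \eta_t\lambda_k,\ n^2p_k^2\}\le\frac Cn\min\{\eta_t,n^{1/\beta}\}^{1/(2\nu)}.\qquad∎
$$

**Proof of Corollary 2.** For part (a), we show that $\Lambda_n\to0$ is equivalent to $T_{2k}/T_k\to1$.

If $\Lambda_n\to0$, there are $k=o(n)$ with $nQ_k=o(T_k^2)$. Then $T_k-T_{2n}\le\sqrt{2nQ_k}=o(T_k)$, so $T_{2n}/T_n\ge T_{2n}/T_k\to1$.

Conversely, if $T_{2k}/T_k\to1$, then $k\lambda_{2k}\le T_k-T_{2k}=o(T_{2k})$. Hence $Q_{2k}/T_{2k}^2\le\lambda_{2k}/T_{2k}=o(1/k)$. Taking $k=\lceil\epsilon n\rceil$ gives $\limsup\Lambda_n\le2\epsilon$ for every $\epsilon>0$.

For part (b), let $\mathbb P_0$ be uniform, so that $\mathbb P\ge p\,\mathbb P_0$, and compute all spectral quantities under $\mathbb P_0$. The number $T_k$ is the least mean squared distance from $\mathbb K_X$ to a $k$-dimensional subspace of $\mathcal H$. Using the span of the kernel functions at a net of $k$ points, Hölder continuity gives $T_k\le Ck^{-c}$ for some $c>0$. This rules out $T_{2k}/T_k\to1$, so $\Lambda_n\not\to0$.

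Since the rank is infinite, there is $\tau$ with $N_1^0(\tau)=pn/2$. Homogeneity, (5) and (15) give $\Omega_n(\infty)\ge p^2\Lambda_n/64$. Theorem 1 completes the proof. ∎

### 4.4 Proof of Theorem 3

We build the kernel from partitions that are refined in large jumps, with different regions refined at different scales. At any sample size, most points then lie in an empty cell whose parent contains many observations.

**The partitions.** A cylinder of depth $r$ fixes the first $r$ coordinates and has mass $2^{-r}$. A *sweep of depth $r$* lists these $2^r$ cylinders in lexicographic order. Concatenate sweeps whose depths start at zero, increase by zero or one from each sweep to the next, and tend to infinity. Let $I_s$, $s\ge1$, be the resulting list, let $r_s$ be the depth of $I_s$, and put $r_0=0$. By repeating sweeps, we arrange that $2^{r_s/2}\le b_{2^{s-1}}$.

If $r_{s'}\ge r_s+2$, a complete sweep of depth $r_{s'}-1$ lies between stages $s$ and $s'$. Therefore

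$$
2^{r_{s'}-r_s}\le2(s'-s)\qquad\text{for all }s'>s\ge0. \tag{16}
$$

Let $\mathcal P_0$ be the trivial partition. Form $\mathcal P_s$ from $\mathcal P_{s-1}$ by dividing $I_s$ into its $2^s$ cylinders of depth $d_s=s+r_s$. This is a refinement. Indeed, for $s\ge2$, the set $I_s$ lies in a single cylinder $I_{s^-}$ of the preceding sweep, and $r_s\le d_{s^-}<d_s$. Before stage $s$, it is thus a union of at most $2^{s-1}$ cells of equal depth. Each cell is split during the sweep following its creation.

**The kernel.** Let $\Pi_s$ be conditional expectation given $\mathcal P_s$, with $\Pi_{-1}=0$, and put $\vartheta=2^{-2\nu}<1/2$. Let $\mathbb K$ be the kernel of the operator

$$
\sum_{s\ge0}\vartheta^s(\Pi_s-\Pi_{s-1})=(1-\vartheta)\sum_{s\ge0}\vartheta^s\Pi_s .
$$

For $s\ge1$, the eigenvalue $\vartheta^s$ has multiplicity between $2^{s-1}$ and $2^s$, and its indices lie in $(2^{s-1},2^{s+1}]$. Its eigenspace has an orthonormal basis consisting of Walsh functions multiplied by $2^{r_s/2}\mathbf 1_{I_s}$. Hence $\lambda_k\asymp k^{-2\nu}$ and $\|\phi_k\|_\infty\le b_k$.

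Collecting terms by cell gives

$$
\mathbb K(x,x')=\sum_C\varrho(C)\mathbf 1_C(x)\mathbf 1_C(x').
$$

A cell created at stage $s$ and split at stage $s'$ has $\varrho(C)=(\vartheta^s-\vartheta^{s'})2^{d_s}$. Write $\gamma_s=\vartheta^s2^{d_s}$. By (16) and $2\vartheta<1$, there is a constant $c_\nu\ge1$ such that

$$
\frac{\gamma_s}2\le\varrho(C)\le\gamma_s,\qquad\sum_{j\ge s}\gamma_j\le c_\nu\gamma_s. \tag{17}
$$

The series for $\mathbb K$ therefore converges uniformly, and $\mathbb K$ is continuous. It is strictly positive definite because the partitions separate points.

**The interpolation weights.** Functions in $\mathcal H$ have the form $\sum_Cz_C\mathbf 1_C$, and the squared norm is the minimum of $\sum_Cz_C^2/\varrho(C)$ over such representations. Join each cell $C$ to its parent by a resistor $\varrho(C)$, and join the root in the same way to a ground vertex. The squared norm is then the Dirichlet energy of a potential on this tree.

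Thus $f_\infty$ is the harmonic extension of the responses, with value zero at the ground. To obtain a finite network, discard the cells containing no design point, cut the tree where $x,x_1,\dots,x_n$ have been separated, and replace each remaining ray by one resistor.

We use two standard facts about such networks [17, Chapter 2]. Harmonic extension averages the boundary values with the absorption probabilities of the network random walk. On a tree, the probability of absorption in a given branch at the starting vertex is proportional to that branch's effective conductance.

It follows that $\omega_j^\infty(x)$ is the probability of absorption at $x_j$, starting from the smallest occupied cell containing $x$. The weights are non-negative and sum to at most one, so

$$
V_\infty(x)\le\max_j\omega_j^\infty(x)\le1 .
$$

**Consistency.** Fix a positive even integer $h$. Call $x$ *exceptional* if it belongs to some $I_s$ with $|d_s-\log_2n|<h$. There are at most $2h$ such stages, and their depths $r_s$ tend to infinity with $n$. The exceptional set therefore has vanishing mass.

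For large $n$, any other point $x$ lies in a cell $C$ of mass at least $2^h/n$ whose children have mass at most $2^{-h}/n$. The child containing $x$ is occupied with probability at most $2^{-h}$. Divide the children into $2^{h/2}$ groups of equal mass. Each group is empty with probability at most $\exp(-2^{h/2})$. Hence, outside an event of probability at most $2^{-h}+2^{h/2}\exp(-2^{h/2})$, the walk starts at $C$ and at least $2^{h/2}$ children of $C$ are occupied.

Let $s$ be the stage at which $C$ is split. By (17), the branch through an occupied child has effective resistance between $\gamma_s/2$ and $c_\nu\gamma_s$. The branch through the parent has resistance at least $\varrho(C)\ge\gamma_s/(2c_\nu)$. Every branch therefore has absorption probability at most

$$
\epsilon_h=2c_\nu^2\,2^{-h/2}.
$$

Thus $V_\infty(x)\le\epsilon_h$, and the weights of the design points in $C$ sum to at least $1-\epsilon_h$. For continuous $f^*$, the bias at $x$ is at most the oscillation of $f^*$ on $C$ plus $2\epsilon_h\|f^*\|_\infty$. The cell $C$ shrinks to $x$ as $n\to\infty$, and the bias is always at most $2\|f^*\|_\infty$. Letting first $n\to\infty$ and then $h\to\infty$ proves both limits by bounded convergence. ∎

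### 4.5 Proof of Proposition 1

For a homogeneous kernel, the iteration in Appendix A maps constants to constants. Hence $\tau_\eta$ is constant, and equality in (4) is equation (6). Moreover,

$$
\frac\tau n\langle\mathbb K_x,RA\,\mathbb K_x\rangle=\frac1n\sum_ka_k^2\phi_k(x)^2=\Omega
$$

almost everywhere, so $m=\Omega$. The claim is now the bound proved in Section 4.1.1. If the rank exceeds $n$, the solution of (6) converges as $\eta\to\infty$ to the solution of $N_1(\tau)=n$, and (3) gives the result for $V_\infty$. ∎

## 5 Discussion

We have shown that a single population quantity bounds the variance of kernel gradient descent from below along its whole path, for arbitrary kernels and designs. Under bounded leverage, this makes the effective rank condition necessary and sufficient for fitting noise with vanishing variance. Without such a condition, the eigenvalues do not decide consistency, although for bounded kernels with polynomial decay they still force a loss in rate.

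Two questions remain. First, our general bounds concern the variance, and it would be useful to have comparable bounds for the bias of a given target. Second, the upper bound deteriorates at exact interpolation. The example following Theorem 2 shows that this is unavoidable for any bound in terms of $\Omega_n$ alone. A characterization at $t=\infty$ would also have to account for small groups of nearly dependent design points.

## Appendix A: Proof of Lemma 1

Define

$$
\mathcal T(\tau)(x)=\Big(\frac1\eta+\frac1n\langle\mathbb K_x,R_\tau\mathbb K_x\rangle\Big)^{-1}.
$$

If $\tau\le\tau'$, then $R_\tau\succeq R_{\tau'}$, and so $\mathcal T(\tau)\le\mathcal T(\tau')\le\eta$. The iterates of $\mathcal T$ started from the constant $\eta$ therefore decrease pointwise to a limit $\tau_\eta$. By dominated convergence, the corresponding operators $\Sigma_\tau$ converge in trace norm. Thus $\tau_\eta=\mathcal T(\tau_\eta)>0$.

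An admissible $\tau$ satisfies $\tau\le\mathcal T(\tau)$ almost everywhere. By induction it lies below every iterate, and hence below $\tau_\eta$. This gives $A_\tau\preceq A:=A_{\tau_\eta}$, and

$$
\operatorname{tr}A^2-\operatorname{tr}A_\tau^2=\operatorname{tr}\big((A-A_\tau)(A+A_\tau)\big)\ge0 .
$$

Admissibility is preserved when $\eta$ increases, so $\Omega_n$ is non-decreasing. Finally,

$$
0<\operatorname{tr}A^2\le\operatorname{tr}A=\mathbb E\big[\tau_\eta(X)\langle\mathbb K_X,R_{\tau_\eta}\mathbb K_X\rangle\big]\le n.\qquad∎
$$

## Appendix B: Proof of Lemma 3

Partition $M$ and $Y=M^{-1}$ into blocks according to the two groups. From $MY=I$ we have $M_{11}^{-1}M_{12}=-Y_{12}Y_{22}^{-1}$ and $M_{22}^{-1}M_{21}=-Y_{21}Y_{11}^{-1}$. Identity (12), which holds for samples of any sizes, becomes

$$
\operatorname{tr}\big(H^{(1)}H^{(2)}\big)=\operatorname{tr}\big(Y_{12}Y_{22}^{-1}Y_{21}Y_{11}^{-1}\big).
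$$

Choose linearly independent unit vectors $z_i$ with inner products $\rho_{ij}=Y_{ij}/\sqrt{Y_{ii}Y_{jj}}$. The right side is $\operatorname{tr}(P_1P_2)$, where $P_b$ is the orthogonal projection onto the span of the vectors in group $b$.

Delete every vector with $W_i>1$. Each deletion subtracts a rank-one projection from $P_1$ or $P_2$, and so reduces the trace by at most one. By (14),

$$
\rho_{ij}^2=\omega_{ij}\omega_{ji}\le\tfrac12(\omega_{ij}^2+\omega_{ji}^2).
$$

The sum of $\rho_{ij}^2$ over ordered pairs of distinct remaining indices is therefore at most the sum of the remaining $W_i$. It suffices to prove that the remaining vectors satisfy

$$
\operatorname{tr}(P_1P_2)\le\frac52\sum_{i\ne j}\rho_{ij}^2 . \tag{18}
$$

Write their Gram matrix as $I+E$. Let $L_b$ be the sum of $z_iz_i^{\top}$ over group $b$, and define $O_b=\min\{L_b,1\}^{1/2}$ by functional calculus. The nonzero eigenvalues of $L_b$ are those of $I+E_{bb}$. Since $1-\sqrt{\min\{v,1\}}\le|1-v|$ for $v\ge0$, we have $\|P_b-O_b\|_F\le\|E_{bb}\|_F$. Also $O_b^2\preceq L_b$, so

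$$
\|O_1O_2\|_F^2=\operatorname{tr}(O_1^2O_2^2)\le\operatorname{tr}(L_1L_2)=\|E_{12}\|_F^2 .
$$

Now decompose $P_1P_2=(P_1-O_1)P_2+O_1(P_2-O_2)+O_1O_2$. Since $P_2$ and $O_1$ are contractions,

$$
\operatorname{tr}(P_1P_2)=\|P_1P_2\|_F^2\le\big(\|E_{11}\|_F+\|E_{22}\|_F+\|E_{12}\|_F\big)^2\le\frac52\big(\|E_{11}\|_F^2+\|E_{22}\|_F^2+2\|E_{12}\|_F^2\big).
$$

This is (18). ∎
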